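# The Price of Approximate IPA in a Finite-Buffer Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wardi and Cassandras proposed to optimize the buffer of a discrete queue with the derivative formula of a fluid model, which counts lossy busy periods. For constant service times they bounded its relative error by 1. We show that this bound is tight, and then study the limits of the method under random service times, in long-run averages. In every GI/GI/1/k queue, the relative distance from the estimator to the interval spanned by the two adjacent finite differences is at most the loss probability at buffer size $k-1$, and this is sharp. We define the price of the method as the worst ratio of the cost at its rest points to the optimal cost, disregarding the cost of one buffer cell. For i.i.d. service times and Poisson arrivals the price is exactly $\max_{0<t<1}\{t+t(1-t)/(1-e^{-t})\}\approx1.1356$, and it stays the same when all new-better-than-used interarrival laws are allowed. For i.i.d. service times and arbitrary arrivals it lies between 1.298 and 2. For stationary ergodic service times it is exactly 2 with Poisson arrivals and infinite with renewal arrivals.

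## I. Introduction

Infinitesimal Perturbation Analysis (IPA) extracts performance derivatives from one trajectory of a discrete event system [1]. It does not apply directly to the buffer size of a queue, but it does apply to a Stochastic Flow Model (SFM) of that queue. There the derivative of the loss is minus the number of busy periods in which a loss occurs [2]. This count is also available in the discrete queue, where it is cheap but biased.

Wardi and Cassandras [3] proposed accepting such a bias whenever it is small relative to the derivative. For the G/D/1/k queue they bounded the relative error by the fraction of lossy busy periods that follow a short idle period, and hence by 1. They then used the count in a stochastic approximation algorithm that balances loss against buffer cost. They also stated that the essentials of their analysis carry over to random service times with one buffer cell per job. Later work applies SFM formulas to discrete paths for regulation [4].

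Several structural results bear on this approach. The loss of a fluid queue is convex in the buffer size [5], and throughput is concave in the buffer size under exponential service [6]. Losses per busy period have been bounded under ageing assumptions on the interarrival or service law [7], [8]. These results do not say how large the bias can be for a general service law, or how much worse than optimal the resulting buffer can be.

This paper addresses both questions. For GI/GI/1/k queues, the worst two-sided relative error, defined in Section II, equals the loss probability. The table gives the worst ratio of the long-run cost at a rest point of the algorithm to the optimal cost, up to the cost of one cell. Arrivals and service times are independent of each other, and NBU stands for new better than used.

| Arrivals | Service times | Worst ratio |
|---|---|---|
| Poisson, or all NBU renewal | i.i.d. | exactly $r_1\approx1.1356$ |
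| renewal | i.i.d. | between $r_1$ and $r_2\approx1.2984$ |
| arbitrary | i.i.d. | between $r_2$ and $2$ |
| Poisson | stationary ergodic | exactly $2$ |
| renewal | stationary ergodic | infinite |

The extremal examples for the first row are stable M/G/1/k queues whose cost is strictly increasing in $k$, yet the algorithm converges to an arbitrarily large buffer.

We use two classical tools, whose short proofs we include: sample-path monotonicity in the buffer size [9], and the relation between overflow probabilities and mean busy periods in the M/G/1/k queue [10]. The main new step compares two buffer sizes by restarting the smaller queue after each busy period of the larger one, with a prescribed number of arrivals skipped.

Section II sets up the problem. Section III states the results and proves the upper bounds, Section IV constructs the examples, and Section V concludes.

## II. Problem Setting and Preliminary Results

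Jobs $1,2,\dots$ arrive at times $\tau_1\le\tau_2\le\cdots$ to an initially empty FIFO queue $Q_k$. It holds at most $k\ge1$ jobs, including the one in service. The $h$th *admitted* job has service time $S_h>0$, of finite mean, and the sequences $(\tau_i)$ and $(S_h)$ are independent. At a common epoch, departures precede arrivals, and arrivals are handled in index order.

A *cycle* consists of a job that finds the queue empty and all subsequent jobs before the next such job. It is *lossy* if one of its jobs is lost. Among the first $n$ jobs, let $L_n(k)$ be the number lost and $N_n(k)$ the number of lossy cycles. A lossy cycle has at least $k+1$ jobs, so $N_n(k)\le n/(k+1)$. We consider systems for which the limits
$$B_k:=\lim_n \frac{EL_n(k)}n,\qquad \nu_k:=\lim_n\frac{EN_n(k)}n$$
exist for every $k$, and we put $\Delta_k:=B_k-B_{k+1}$.

Suppose that $\nu_k>0$. The long-run form of the relative error in [3] is $|\nu_k-\Delta_k|/\nu_k$. A function of an integer also has a backward difference, so for $k\ge2$ we define the two-sided error
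$$\varepsilon(k):=\frac{\operatorname{dist}\big(\nu_k,\ \operatorname{conv}\{\Delta_{k-1},\Delta_k\}\big)}{\nu_k}.$$

Given $a>0$, the cost is $f(k):=B_k+ak$, with minimum $f^*$. The constant factors in the cost of [3] are absorbed in $a$. The algorithm of [3], kept in $[1,\infty)$, is
$$\theta_{i+1}=\max\big\{1,\ \theta_i-\lambda_i\big(a-N_n(k_i)/n\big)\big\}.\tag{1}$$
Here $k_i$ is the integer nearest to $\theta_i$, the runs are independent, and the positive step sizes satisfy $\sum\lambda_i=\infty$ and $\sum\lambda_i^2<\infty$. The truncation of large steps used in [3] is eventually inactive, so we omit it.

**Definition 1.** Put $\nu_0=f(0)=\infty$. An integer $k\ge0$ is a *rest point* if $\nu_{k+1}\le a\le\nu_k$. Its cost is $\hat f(k):=\min\{f(k),f(k+1)\}$. It is *global* if $\nu_i>a$ for all $i\le k$ and $\nu_i<a$ for all $i>k$. The *price* of a class of systems is the infimum of the numbers $r$ such that
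$$\hat f(k)\le r f^*+a\tag{2}$$
for every system in the class, every $a>0$ and every rest point $k$.

**Remark 1.** If $k$ is global, then for all large $n$ the iteration (1) converges w.p.1, from any start, to $\theta^*=\max\{1,k+\frac12\}$. Indeed, $EN_n(i)/n\le a/2$ for $i\ge2/a$. Thus, for large $n$, all the numbers $EN_n(i)/n-a$ have the signs of $\nu_i-a$ and are bounded away from zero. Hence, for some $c,c'>0$,
$$E\big[(\theta_{i+1}-\theta^*)^2\mid\theta_i\big]\le(\theta_i-\theta^*)^2-c\lambda_i|\theta_i-\theta^*|+c'\lambda_i^2 .$$
By supermartingale convergence, $|\theta_i-\theta^*|$ converges and $\sum\lambda_i|\theta_i-\theta^*|<\infty$. The limit is therefore zero.

The first lemma reduces (2) to two inequalities that do not involve $a$.

**Lemma 1.** *Let $r\ge1$. Inequality (2) holds at every rest point of a system that satisfies, for all $j,k\ge1$,*
$$B_j\ge B_k-(j-k)\nu_k\qquad(j>k),\tag{3}$$
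$$B_k+(k-j-1)\nu_k\le rB_j\qquad(j<k,\ \nu_k>0).\tag{4}$$

*Proof.* Let $k$ be a rest point and let $j$ minimize $f$. The case $j=k$ is trivial. If $j\ge k+1$, then (3) gives $f(j)-f(k+1)\ge(j-k-1)(a-\nu_{k+1})\ge0$. If $j<k$, then $a\le\nu_k$ and (4) give
$$f(k)\le B_k+(k-j-1)\nu_k+aj+a\le rf(j)+a.\qquad\blacksquare$$

The next two lemmas hold on every sample path, for finite or infinite lists of jobs. Let $\alpha_h$ be the index of the $h$th admitted job and $d_h$ its departure time. Both are infinite if there is no such job.

**Lemma 2.**

1. *Each $\alpha_h$ and each $d_h$ is nonincreasing in $k$.*
2. *Suppose that $\alpha_{y+1}\ge i$. Let $\alpha'_h$ refer to a queue of the same capacity that starts empty, is offered the jobs $i,i+1,\dots$, and uses the service times $S_{y+1},S_{y+2},\dots$. Then $\alpha_{y+h}\ge\alpha'_h$ for all $h\ge1$.*

*Proof.* With $\alpha_0=0$ and $d_h=-\infty$ for $h\le0$,
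$$\alpha_h=\min\{l>\alpha_{h-1}:\tau_l\ge d_{h-k}\},\qquad d_h=\max\{d_{h-1},\tau_{\alpha_h}\}+S_h .$$
The right-hand sides are nondecreasing in the earlier $\alpha$'s and $d$'s, and $d_h$ is nondecreasing in $h$. Both assertions follow by induction on $h$. ∎

**Lemma 3.** *Suppose that the first cycle of $Q_k$ has $\mathsf C<\infty$ jobs, of which $\mathsf Y$ are admitted. Let $\mathsf I$ be the indicator that it is lossy.*

1. *If $j>k$, these $\mathsf C$ jobs belong to the first cycle of $Q_j$, which admits $\mathsf Y+\min\{\mathsf C-\mathsf Y,\,j-k\}$ of them.*
2. *If $j<k$, then $Q_j$ admits at most $\mathsf Y-(k-j)\mathsf I$ of them. In particular, $Q_j$ has $\alpha_{\mathsf Y+1}>\mathsf C+(k-j)\mathsf I$.*

*Proof.* 1) The first $\mathsf Y$ departures of $Q_k$ occur at the times $e_h:=\tau_1+S_1+\dots+S_h$, and all $\mathsf C$ jobs arrive before $e_{\mathsf Y}$. No queue can have earlier departures, so by Lemma 2.1, $Q_j$ has the same ones.

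During the cycle, the excess content of $Q_j$ over $Q_k$ therefore equals its excess number of admissions. This excess starts at 0. While it is below $j-k$, $Q_j$ admits every job, and the excess grows by one at each loss of $Q_k$. Once it equals $j-k$, the two queues make the same decisions.

2) If $\mathsf I=0$, apply Lemma 2.1. Otherwise let $l$ be the last job lost in the cycle, and let $u$ be the number of departures from $Q_k$ by time $\tau_l$. Then $Q_k$ admits $u+k$ of the first $l$ jobs. By Lemma 2.1, $Q_j$ has had at most $u$ departures, so it admits at most $u+j$ of them. Finally, $Q_k$ admits all the jobs $l+1,\dots,\mathsf C$. ∎

## III. Case Study: The Queue with Random Service Times

Define
$$\phi(t):=t+\frac{t(1-t)}{1-e^{-t}},\qquad r_1:=\max_{0<t<1}\phi(t),\qquad r_2:=\max_{x>0}\frac{(1+x)(1-e^{-x})}{x}.$$
An interarrival time $A$ is *NBU* if $P(A\ge x+y)\le P(A\ge x)P(A\ge y)$ for all $x,y\ge0$. Exponential, Erlang, uniform and constant interarrival times are NBU. The main results are the following.

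**Theorem 1 (relative error).**

1. *For every $k\ge1$ and $\eta>0$ there is a GI/D/1/k queue with $\nu_k>0$ and $\Delta_k\le\eta\nu_k$, in which the load, $B_k$, and the probability that an interarrival time is shorter than the service time are all at most $\eta$.*
2. *For i.i.d. interarrival times and i.i.d. service times, $\varepsilon(k)\le B_{k-1}$ whenever $k\ge2$ and $\nu_k>0$.*
3. *For every $k\ge2$ and $\beta\in(0,1)$ there is a sequence of M/G/1/k queues along which both $\varepsilon(k)$ and $B_{k-1}$ tend to $\beta$.*

**Theorem 2 (price).**

1. *With i.i.d. service times, the price is $r_1$ both for the class of Poisson arrivals and for the class of all NBU renewal arrivals.*
2. *With i.i.d. service times, the price lies in $[r_1,r_2]$ for renewal arrivals and in $[r_2,2]$ for arbitrary arrivals.*
3. *With stationary ergodic service times, the price is $2$ for Poisson arrivals and infinite for renewal arrivals.*

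The rest of this section proves the upper bounds.

### A. Arbitrary arrivals

**Proposition 1.** *If the service times are i.i.d., then (3) holds, and $B_k+(k-j)\nu_k\le2B_j$ for $j<k$.*

*Proof.* Condition on the arrival times and keep only the first $n$ jobs. Let $V(i)$ be the expected number of losses in a queue of capacity $j$ that starts empty and is offered the jobs $i,\dots,n$. Put $V(i)=0$ for $i>n$. Lemma 2.2 with $y=1$ shows that $V$ is nonincreasing.

Let the $q$th cycle of $Q_k$ consist of the jobs $J_{q-1},\dots,J_q-1$, with $\mathsf Y_q$ admissions, $\Lambda_q$ losses and loss indicator $\mathsf I_q$. After the last cycle put $J_q=n+1$ and $\Lambda_q=\mathsf I_q=0$. The number of services used by the first $q$ cycles is a stopping time of $(S_h)$. Hence the later service times are i.i.d. and independent of those cycles.

Start an empty queue of capacity $j$ at job $J_{q-1}$, with the service times that $Q_k$ uses from that job onward. Its expected loss is $EV(J_{q-1})$.

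Let $j>k$. Apply Lemma 3.1, and then Lemma 2.2 with $y=\mathsf Y_q+\min\{\Lambda_q,j-k\}$ and $i=J_q$. This gives
$$EV(J_{q-1})\ge E\big[\Lambda_q-(j-k)\mathsf I_q+V(J_q)\big].$$
Summing over $q\le n$ yields $EL_n(j)\ge EL_n(k)-(j-k)EN_n(k)$, and (3) follows.

Let $j<k$ and $m=k-j$. Apply Lemma 3.2, and then Lemma 2.2 with $y=\mathsf Y_q$ and $i=J_q+m\mathsf I_q$. The smaller queue admits at most $\mathsf Y_q$ jobs more than its copy restarted at job $i$. Consequently
$$EV(J_{q-1})\ge E\big[\Lambda_q+m\mathsf I_q+V(J_q+m\mathsf I_q)\big].$$
On paths with $i>n+1$, the required $\Lambda_q+m\mathsf I_q$ losses are supplied by Lemma 3.2 alone. Summing over $q$,
$$V(1)\ge EL_n(k)+mEN_n(k)-E\sum_{q:\,\mathsf I_q=1}\big[V(J_q)-V(J_q+m)\big].$$
A lossy cycle has more than $m$ jobs, so the intervals $[J_q,J_q+m]$ in the last sum are disjoint. Since $V$ is nonnegative and nonincreasing, the sum is at most $V(1)=EL_n(j)$. Average over the arrivals, divide by $n$ and let $n\to\infty$. ∎

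### B. Renewal arrivals

Let the interarrival times and the service times both be i.i.d., and suppose that $\nu_k>0$. For the first cycle of $Q_i$, let $C_i$ be the mean number of jobs, $Y_i$ the mean number admitted, and $p_i$ the probability that it is lossy.

Cycles form a renewal process in the job index, so $\nu_k>0$ forces $C_k<\infty$ and $p_k>0$. Lemma 3.1, applied to finite initial lists of jobs, shows that the first cycle grows with the capacity. Hence $C_i<\infty$ for $i\le k$. The same lemma, and the fact that a lossless first cycle is unchanged by a larger buffer, give
$$Y_i\ge Y_{i-1}+p_{i-1},\qquad p_{i-1}\ge p_i\qquad(2\le i\le k).\tag{5}$$

We count losses and lossy cycles per admitted job, by $R_i:=C_i/Y_i-1$ and $z_i:=p_i/Y_i$. The renewal-reward theorem gives
$$B_i=\frac{R_i}{1+R_i},\qquad \nu_i=\frac{z_i}{1+R_i}.\tag{6}$$

**Proposition 2.** *For $2\le i\le k$,*
$$R_{i-1}\ge R_i+z_i.\tag{7}$$

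*Proof.* Modify $Q_i$ so that after each lossy cycle it discards one more job and then restarts empty. This divides the jobs into i.i.d. blocks. The $q$th block has $\mathsf C_q+\mathsf I_q$ jobs and uses $\mathsf Y_q$ service times.

By Lemmas 3.2 and 2.2 and induction on $q$, the queue $Q_{i-1}$ admits at most $\mathsf Y_1+\dots+\mathsf Y_q$ jobs from the first $q$ blocks. The strong law of large numbers and Fatou's lemma give $1-B_{i-1}\le Y_i/(C_i+p_i)$, which is (7). ∎

**Corollary 1.** *For $k\ge2$, we have $\Delta_k\le\nu_k$ and $\Delta_{k-1}\ge(1-B_{k-1})\nu_k$. Hence $\varepsilon(k)\le B_{k-1}$.*

*Proof.* The first inequality is a case of (3). The second is (7) rewritten by means of (6). ∎

**Proposition 3.** *Inequality (4) holds with $r=r_2$. If the interarrival time is NBU, it holds with $r=r_1$.*

*Proof.* Put $m=k-j$, $Z=(m-1)z_k$ and $D=R_j-R_k$. By (6), the left side of (4) is
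$$G:=1-\frac{1-Z}{1+R_k}.$$

By (5), $p_i\ge p_k$ and $0<Y_i\le Y_k-(k-i)p_k$ for $i\le k$. Therefore $z_i\ge z_k/(1-(k-i)z_k)$. Summing (7) over $j<i\le k$,
$$D\ge\sum_{h=0}^{m-1}\frac{z_k}{1-hz_k}\ge\int_0^{m-1}\frac{z_k\,dy}{1-yz_k}=-\log(1-Z).$$
Hence $1-G\ge e^{R_k-R_j}/(1+R_k)\ge e^{-R_j}$, and so $G\le1-e^{-R_j}\le r_2B_j$.

Now assume NBU, and put $c_i:=C_i-R_1Y_i$. We claim that
$$1=c_1\le c_2\le\dots\le c_k.\tag{8}$$
Let $X_h$ count the arrivals, other than job 1, in $[e_{h-1},e_h)$, where $e_h=\tau_1+S_1+\dots+S_h$. Let $\mathcal F_h$ be generated by $S_1,\dots,S_h$ and the arrivals before $e_h$. The number $T_i$ of admissions in the first cycle of $Q_i$ is an $(\mathcal F_h)$-stopping time. That cycle has $1+X_1+\dots+X_{T_i}$ jobs, and $1=T_1\le T_2\le\cdots$. In particular, $EX_1=R_1$ and $c_1=1$.

Given $\mathcal F_{h-1}$, the wait from $e_{h-1}$ to the next arrival is stochastically at most $A$, by the NBU property. Thus $E[X_h\mid\mathcal F_{h-1}]\ge R_1$, and
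$$C_i-C_{i-1}=\sum_hE\big[X_h\mathbf 1\{T_{i-1}<h\le T_i\}\big]\ge R_1(Y_i-Y_{i-1}).$$
This proves (8).

Put $w_i:=c_i/Y_i=1+R_i-R_1\in(0,1]$ and $g:=p_k/c_k$. By (5) and (8), $z_i=(p_i/c_i)w_i\ge gw_i$, with equality for $i=k$. By (7), $w_{i-1}\ge(1+g)w_i$, and so
$$w_j\ge(1+g)^mw_k.$$

Choose $t\in(0,1)$ with $R_j=(1-e^{-t})/(1-t)$. Bernoulli's inequality gives
$$e^{-t}(1+g)^m\ge\big[(1-t/m)(1+g)\big]^m\ge1-t+(m-1)g .$$
Multiplying by $w_k$ yields $e^{-t}w_j\ge(1-t)w_k+Z$. Since $D=w_j-w_k$, $w_j\le1$ and $e^{-t}\ge1-t$,
$$Z\le(1-t)D+(e^{-t}-1+t)w_j\le(1-t)D+e^{-t}-1+t=t-(1-t)R_k .$$
This says that $G\le t$. Finally, $t=\phi(t)B_j\le r_1B_j$. ∎

### C. Poisson arrivals and dependent service times

**Proposition 4.** *For Poisson arrivals and stationary ergodic service times, the limits $B_k$ and $\nu_k$ exist, (3) holds, and (4) holds with $r=2$.*

*Proof.* Take the arrival rate to be 1. Given $(S_h)$, the numbers $X_h$ of arrivals during successive services are independent Poisson variables with means $S_h$, whatever the capacity. We may therefore realize all capacities on one stationary ergodic sequence $(X_h)$. The content $x_h$ at the start of service $h$ obeys
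$$x_1=1,\qquad x_{h+1}=\max\big\{1,\min\{x_h+X_h,k\}-1\big\}.$$
During that service $(x_h+X_h-k)^+$ jobs are lost. The service ends a cycle when $\min\{x_h+X_h,k\}=1$.

A path restarted from $x=1$ stays below the original path, and merges with it by the end of the current cycle. Hence the number of losses is superadditive over intervals of services, and one plus the number of lossy cycles is subadditive. Kingman's theorem [11] states that an integrable stationary subadditive array over an ergodic sequence, divided by its length, converges w.p.1 to a constant. Both counts thus have constant limits $R_k$ and $z_k$ per service. They satisfy $R_k\le ES_1$, $kz_k\le1$, and (6).

Consider a lossy cycle of $Q_k$ that begins with service $u$ and has its last loss during service $v$. Flow balance shows that it loses exactly
$$1+\sum_{h=u}^vX_h-(v-u)-k$$
jobs. For any $j$, the same balance shows that $Q_j$ loses at least this number plus $k-j$ during services $u,\dots,v$. Adding over the lossy cycles gives an analogue of the convexity of fluid loss [5]:
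$$R_j\ge R_k+(k-j)z_k\qquad\text{for all }j,k.\tag{9}$$

For $j>k$, it follows that
$$B_k-B_j=\frac{R_k-R_j}{(1+R_k)(1+R_j)}\le(j-k)\nu_k.$$
For $j<k$, it follows that
$$B_k+(k-j)\nu_k=\frac{R_k+(k-j)z_k}{1+R_k}\le\min\{R_j,1\}\le2B_j.\qquad\blacksquare$$

Lemma 1 and Propositions 1, 3 and 4 give all the upper bounds in Theorem 2.

## IV. Extremal Examples

### A. The one-sided error

Let the service time be 1, and assume without loss of generality that $\eta\le\frac12$. An interarrival time equals $0$ with probability $\eta$, equals $H\ge k+1$ with probability $q\le\frac14$, and equals $1+\delta$ otherwise, where $0<\delta<1$.

A job that follows a nonzero interarrival time is always admitted, so $B_k\le\eta$. Also $p_k\ge\eta^k$. Any $\lceil k/\delta\rceil$ consecutive nonzero interarrival times end a cycle. Hence $C_k\le K$ for a constant $K$ that depends only on $k,\eta,\delta$.

An interarrival time $H$ empties both $Q_k$ and $Q_{k+1}$. Suppose that the arrivals between two such gaps span $T$ time units and form $c$ cycles of $Q_k$. Then $Q_{k+1}$ admits at most $T+k+1$ of them. Each idle period of $Q_k$ in this span lasts at most $\delta$, so $Q_k$ admits at least $T-\delta c$. Thus $\Delta_k\le\delta/C_k+(k+1)q$. Since $\nu_k=p_k/C_k$,
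$$\Delta_k/\nu_k\le\eta^{-k}\big(\delta+(k+1)qK\big).$$
Choose $\delta$ and then $q$ to make this at most $\eta$. Then choose $H$ to make the load at most $\eta$. This proves Theorem 1.1.

The constant 1 in Corollary 1 of [3] therefore cannot be lowered. By the strong law, the sample relative error in this example converges to $1-\Delta_k/\nu_k$. So its mean is not bounded by the probability of an interarrival time shorter than the service time, contrary to the remark that follows that corollary.

### B. Poisson arrivals and i.i.d. service times

Let the arrival rate be 1 and the mean service time be $\rho$. By Lemma 3.1, when the first cycle of $Q_i$ ends, $Q_{i+1}$ is empty if that cycle was lossless. Otherwise it holds one job, which is just entering service, and by lack of memory it starts afresh. Wald's identity gives the classical relations $Y_{i+1}=Y_i/(1-p_i)$ and $C_i=1+\rho Y_i$. With $w_i=1/Y_i=\prod_{h<i}(1-p_h)$, they yield
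$$B_i=1-\frac1{\rho+w_i},\qquad\nu_i=\frac{p_iw_i}{\rho+w_i},\qquad\Delta_i=(1-B_{i+1})\nu_i .\tag{10}$$
In particular, $\nu_i$ is strictly decreasing.

Fix $R>0$. Let the service time be $M$ with probability $R/M$ and $M^{-2}$ otherwise, and let $M\to\infty$. Then $\rho\to R$, and
$$\frac RM\,P\big(\mathrm{Poisson}(M)\ge i\big)\le p_i\le p_1\le\frac RM+\frac1{M^2}.$$
Hence, for each fixed $c<1$ and uniformly in $i\le cM$,
$$Mp_i\to R,\qquad w_i-e^{-Ri/M}\to0.\tag{11}$$

For fixed $i$, both $B_i$ and $M\nu_i$ tend to $\beta:=R/(1+R)$. By (10), $\Delta_k/\nu_k$ and $\Delta_{k-1}/\nu_k$ both tend to $1-\beta$ for fixed $k\ge2$. This proves Theorem 1.3.

Next, let $t$ maximize $\phi$, and take $R=(1-e^{-t})/(1-t)$, which exceeds $t$. Put $k=\lfloor tM/R\rfloor$ and choose $a\in(\nu_{k+1},\nu_k)$. Then $k$ is a global rest point. By (10) and (11),
$$Ma\to\frac1{e^t+1/R},\qquad f(1)\to\frac R{1+R},\qquad\hat f(k)\to1-\frac{1-te^{-t}}{R+e^{-t}}=t .$$
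Thus $(\hat f(k)-a)/f(1)\to t(1+1/R)=r_1$. This completes the proof of Theorem 2.1 and gives the first lower bound in Theorem 2.2.

**Remark 2.** In this example the algorithm moves away from the only local minimum. The inequality $t/(1-e^{-t})\le1+t/2+t^2/12$ gives
$$\phi(t)\le1+t(1-t)(6+t)/12.$$
The right side is concave on $[0,1]$, and it is less than $\phi(\frac12)>1.1353$ at $0.48$ and at $0.56$. The maximizer therefore lies in $(0.48,0.56)$, which implies $R<1$ and $e^t+1/R<3.2$.

For $i\le k$, uniformly,
$$M\Delta_i=\frac{Rw_i}{(R+w_i)^2}+o(1)\le\frac14+o(1),$$
so $\Delta_i<a$ for large $M$. For $i>k$ we have $\Delta_i\le\nu_i<a$. Thus the load is below 1 and $f$ is strictly increasing on all positive integers. Yet with long enough runs, (1) converges to $k+\frac12$ even when started at the optimum. Rescaling time makes the service and interarrival times arbitrarily short without changing this conclusion.

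### C. Periodic arrivals and i.i.d. service times

Let $x$ attain $r_2$, and put $\mu=\log(1+x)$ and $\gamma=x-\mu>0$. For large $k$, let $b=\lfloor\gamma k\rfloor$, $M=\lfloor\mu k^2\rfloor$ and $p=k^{-2}$.

An *episode* consists of a batch of $k+1$ jobs at each of the times $1,\dots,b$, followed by one job at each of the times $b+1,\dots,b+M$. It has $n=b(k+1)+M$ jobs. A service is *long*, of length $b+M$, with probability $p$, and has length $1/(2k+2)$ otherwise. Episodes repeat with period $(n+1)(b+M)$, so each starts with an empty queue. A long service outlasts all the arrivals of its episode.

Let $i\le k$. If the first $hi$ services of an episode are short, then batch $h+1$ opens a lossy cycle of $Q_i$. Hence
$$n\nu_i\ge\sigma:=\sum_{h=0}^{b-1}(1-p)^{hk}\sim k(1-e^{-\gamma}).$$
For $i>k$, no job is lost before a long service begins, so $n\nu_i\le1$. With $a=(\sigma-1)/n$, the point $k$ is thus a global rest point. Since $pn\to x$, we have $ak\to(1-e^{-\gamma})/x$.

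Let $W$ be the index of the first long service. It is geometric, with $E\min\{W,l\}=(1-(1-p)^l)/p$. In an episode, $Q_1$ admits $\min\{W,b+M\}$ jobs, while $Q_k$ and $Q_{k+1}$ admit at most $\min\{W,n\}+k$. Using $e^{-\gamma}=(1+x)e^{-x}$, we obtain
$$f(1)\to1-\frac{1-e^{-\mu}}x=\frac x{1+x},\qquad\liminf_{k\to\infty}\hat f(k)\ge1-\frac{e^{-\gamma}-e^{-x}}x=1-e^{-x}.$$
As $a\to0$, the price is at least $r_2$. This completes the proof of Theorem 2.2.

### D. Poisson arrivals and periodic service times

Let the arrival rate be 1. The service sequence repeats one service of length $M$ followed by $M-1$ services of length $M^{-2}$. A uniformly random phase makes it stationary and ergodic. As $M\to\infty$, $R_1=ES_1\to1$.

Fix $c\in(0,1)$ and put $i=\lfloor cM\rfloor$. With probability tending to 1, no job arrives during a given run of short services, and at least $i$ jobs arrive during the next long one. On this event the long service opens a lossy cycle of $Q_i$. Hence $z_i\ge(1-o(1))/M$. By (9),
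$$R_i\le R_1-(i-1)z_i\le1-c+o(1),$$
and so $i\nu_i\ge c/(2-c)-o(1)$.

Take $0<c'<c/(2-c)$ and $a=c'/i$. For large $M$, the largest $k$ with $\nu_k\ge a$ is a rest point with $k\ge i$. Then $\hat f(k)\ge ak\ge c'$, while $f(1)\to\frac12$ and $a\to0$. Since $c'$ can be arbitrarily close to 1, the price is at least 2.

### E. Renewal arrivals and periodic service times

Let $M$ be a large integer. An interarrival time is a *gap* of length $M^3$ with probability $M^{-2}$, and equals 1 otherwise. The service sequence has period $M^3$ and a uniformly random phase. Each period consists of a run of $M$ long services of length $M^2$, followed by services of length $\frac12$. For each capacity the state at arrival epochs is a finite Markov chain, so $B_k$ and $\nu_k$ exist.

Every lossy cycle contains a long service, so $\nu_k\le M^{-2}$ for all $k\ge1$. With $a=2M^{-2}$, the point $0$ is a global rest point, of cost $f(1)$. In $Q_1$ a long service causes on average
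$$\sum_{i=1}^{M^2-1}(1-M^{-2})^i\sim(1-e^{-1})M^2$$
losses. By the strong law, $B_1\to(e-1)/(2e-1)>\frac13$.

In $Q_M$ every gap empties the queue. After a gap, all jobs up to and including the first one with a long service find the queue empty, and the next $M-1$ arrivals are admitted. Thus every lost job arrives between the admission of the last job of some run and the next gap. There are on average fewer than $M^2$ such arrivals per run, and there is one run per $M^3$ admissions.

Hence $B_M\le1/M$ and $f^*\le f(M)\le3/M$. For large $M$, $(\hat f(0)-a)/f^*\ge M/9$. This completes the proof of Theorem 2.3.

## V. Conclusions

The one-sided error bound of [3] cannot be improved, even for renewal arrivals at small load. Measured against both adjacent differences, the worst error in GI/GI/1/k queues equals the loss probability.

With i.i.d. service times, the algorithm can miss the optimal buffer by an arbitrarily large factor. Nevertheless, up to the cost of one cell, its long-run cost is at most twice the optimum for every arrival process, and at most $r_1\approx1.1356$ times the optimum for NBU renewal arrivals. The constant $r_1$ is sharp. With stationary ergodic service times, the sharp constant is 2 for Poisson arrivals, and no constant exists for renewal arrivals.

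We have not determined the two prices in Theorem 2.2. For renewal arrivals, the only step in the proof of the bound $r_1$ that uses the NBU property is the monotonicity (8).
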